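# AdamW with Warm Restarts: Stable Saddle Points and the Limits of Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed points of AdamW are the stationary points of an implicit objective $F$. Su, Chen and Liu showed that AdamW can reject local minima of $F$, but described it as *faithful*: its stable fixed points are local minima. We show that warm restarts destroy this property. For all $\beta_1<\beta_2$ and every periodic learning-rate schedule without time-reversal symmetry, there is a concave quadratic on which AdamW converges geometrically to a nondegenerate saddle of $F$ from an open set of initial points. Gradients are exact, and the learning rates can be arbitrarily small. For cosine or linear restarts, the saddle can have $d-2$ descent directions in any even dimension $d\ge4$. Conversely, faithfulness holds in every dimension if the learning rate is constant or $\beta_1=\beta_2$. For $\beta_1<\beta_2$ and small, nearly constant rates of odd period, it holds exactly when the schedule is time-symmetric.

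## 1 Introduction

AdamW is the standard optimizer of deep learning, and the paper that introduced it also proposed running it with cosine warm restarts [1, 2]. Su, Chen and Liu [3] recently identified its fixed points with the stationary points of a regularized objective $F$, and showed that some local minima of $F$ are unstable. They also put forward a positive principle:

$$\text{stable fixed points of AdamW}\ \subseteq\ \text{local minima of }F .$$

On this view AdamW may fail to settle, but it does not settle at the wrong kind of point. They prove the inclusion in one dimension with a constant learning rate. We ask how far it extends.

**Our contributions.** First, we show that the inclusion fails for all $\beta_1<\beta_2$ under every periodic schedule that differs from its own time reversal (Section 4). Second, we prove the inclusion in all dimensions in several complementary cases, which shows that neither hypothesis can be dropped (Section 5).

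| Setting | Does the inclusion hold? | Result |
|---|---|---|
| $\beta_1<\beta_2$, any irreversible schedule | No | Theorem 4.1 |
| $\beta_1=\beta_2$, or AdamMe, any periodic schedule | Yes | Theorem 5.1 |
| Constant learning rate | Yes | Theorem 5.1 |
| $\beta_1<\beta_2$, small and nearly constant reversible schedule of odd period | Yes | Theorem 5.1 |
| $\beta_1<\beta_2$, two alternating rates | No | Proposition 5.3 |

**Why a saddle can attract.** Along directions where $F$ is flat, a small force produces a steady drift, and a friction matrix relates the two. When $\beta_1<\beta_2$, the lag of the second moment can bring this matrix close to singular. An irreversible schedule makes it nonsymmetric, as a gyroscopic force would. Together these effects create a direction in which the iterates drift against the force, so weak negative curvature pulls them back.

> **Algorithm 1 (AdamW and AdamMe).** Given $x_0$, set $m_0=v_0=0$. For $t=1,2,\dots$:
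>
> 1. $g_t=\nabla f(x_{t-1})$.
> 2. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^{2}$.
> 3. $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$.
> 4. $x_t=x_{t-1}-\eta_t\big(\hat m_t/(\sqrt{\hat v_t}+e)+\lambda x_{t-1}\big)$.
>
> AdamMe [3] multiplies the term $\lambda x_{t-1}$ by $(|\hat m_t|+e)/(\sqrt{\hat v_t}+e)$.

## 2 Background

Throughout, $f\in C^2(\mathbb R^d)$, $\lambda,e>0$ and $\beta_1,\beta_2\in(0,1)$. The schedule $(\eta_t)_{t\in\mathbb Z}$ has period $T$ and satisfies $0<\lambda\eta_t<1$.

A *fixed point* is a point $x_*$ whose gradient $g_*=\nabla f(x_*)$ satisfies $g_*/(|g_*|+e)+\lambda x_*=0$. By [3, Theorem 3.1], these are exactly the stationary points of

$$F(x)=f(x)-\frac e\lambda\sum_{i=1}^d\Big(|\lambda x_i|+\log(1-|\lambda x_i|)\Big),\qquad \|x\|_\infty<1/\lambda. \tag{1}$$

As in [3], we study stability at *active* fixed points, where no entry of $g_*$ vanishes. The update is $C^1$ near such a point.

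**Definition 2.1 (Schedules).** A schedule is *reversible* if there is a $t_0$ with $\eta_{t_0-t}=\eta_t$ for all $t$, and *irreversible* otherwise. Its *skewness* is

$$\sigma=\sum_{t=1}^T\big(\eta_t^{-1}-\eta_{t-1}^{-1}\big)^3. \tag{2}$$

A *restart schedule* satisfies $\eta_1\ge\dots\ge\eta_T$ and takes at least three values.

Cosine and linear restarts with $T\ge3$ are restart schedules. Every restart schedule has $\sigma<0$. Indeed, the increments $\delta_2,\dots,\delta_T$ of $1/\eta_t$ are nonnegative and at least two are positive, so $\sigma=\sum\delta_t^3-(\sum\delta_t)^3<0$. Time reversal changes the sign of $\sigma$, so these schedules are irreversible.

**Definition 2.2 (Stability).** The *multipliers* of a $T$-periodic linear recursion are the eigenvalues of its $T$-step map. The recursion is *stable* if they all lie in the open unit disk. A fixed point is *stable* if the update without bias correction has a stable linearization at $(x_*,g_*,g_*^2)$. The optimizer is *faithful* if, for every $d$ and $f$, every stable fixed point has $\nabla^2F(x_*)\succ0$.

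**Convergence.** Stability implies convergence of the algorithm as implemented, including zero initial moments and bias correction.

**Lemma 2.3.** If $x_*$ is stable, then Algorithm 1 converges to $x_*$ geometrically from every $x_0$ in a neighborhood of $x_*$.

**Notation.** We write $p=\beta_1$, $q=\beta_2$ and $\theta_t=1/\eta_t$. Operations on vectors are entrywise. The *index* of a symmetric matrix is its number of negative eigenvalues. A matrix is *Hurwitz* if all its eigenvalues have negative real part. Omitted proofs are in Appendix A.

## 3 Linearized Dynamics of AdamW

At an active fixed point, set

$$P=\operatorname{Diag}(|g_*|/e),\qquad S=e^{-1}(I+P)^{-2},\qquad H=S^{1/2}\nabla^2f(x_*)S^{1/2}.$$

Differentiating (1) gives $S^{1/2}\nabla^2F(x_*)S^{1/2}=H+\lambda I$. Rescale the perturbations as $y=S^{-1/2}\delta x$, $\mu=S^{1/2}\delta m$ and $\kappa=S^{1/2}\delta v/(2g_*)$. The linearized update is

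$$\begin{aligned}
\mu_t&=p\mu_{t-1}+(1-p)Hy_{t-1},\\
\kappa_t&=q\kappa_{t-1}+(1-q)Hy_{t-1},\\
\theta_t(y_t-y_{t-1})&=-\lambda y_{t-1}-(I+P)\mu_t+P\kappa_t .
\end{aligned}\tag{3}$$

A change of variables separates the curvature of $F$ from the mismatch between the two moments.

**Lemma 3.1 (Normal form).** Let $H$ be invertible, and put $c_t=p(1-\lambda\eta_t)$. Then (3) has the same multipliers as

$$\begin{aligned}
w_{t+1}&=c_tw_t-Ay_t+Mn_t,\\
y_{t+1}&=y_t+\eta_{t+1}w_{t+1},\\
n_{t+1}&=qn_t+\eta_{t+1}w_{t+1},
\end{aligned}\tag{4}$$

where

$$A=(1-p)(H+\lambda I),\qquad M=-(q-p)PH. \tag{5}$$

We call a pair of matrices $(A,M)$ *stable* if (4) is stable. The next lemma turns such pairs into objectives.

**Lemma 3.2 (Realization).** Let $p<q$. Suppose that $A$ is symmetric, $H_0=A/(1-p)-\lambda I$ is invertible, and $MJ$ is symmetric positive definite, where $J=-\operatorname{sign}(H_0)$. Then some quadratic $f$ has an active fixed point whose multipliers are those of $(A,M)$. At that point, $\nabla^2F$ has the inertia of $A$ and $\nabla^2f$ has the inertia of $H_0$.

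*Proof.* Put $W=|H_0|^{1/2}$, so that $H_0=-W^2J$. Diagonalize

$$(q-p)^{-1}W^{-1}MJW^{-1}=OPO^\top$$

with $O$ orthogonal and $P=\operatorname{Diag}(\rho)\succ0$. Set $H=O^\top H_0O$. Conjugation by $WO$ takes the two matrices in (5) to the given $A$ and $M$. Now take $x_*=\rho/(\lambda(1+\rho))$, $g_*=-e\rho$ and

$$f(x)=g_*^\top(x-x_*)+\tfrac12(x-x_*)^\top S^{-1/2}HS^{-1/2}(x-x_*).\qquad\square$$

Call $(A,M)$ *admissible* if both matrices are symmetric, $A\prec(1-p)\lambda I$ and $M\succ0$. Admissible pairs have $J=I$, so they are realized by strictly concave quadratics.

## 4 Stable Saddles of AdamW

**Theorem 4.1.** Let $\beta_1<\beta_2$, and let the schedule be irreversible. Put $d_0=2$ if $\sigma\ne0$, and $d_0=2T-2$ otherwise. For every $j\ge1$, some strictly concave quadratic $f$ on $\mathbb R^{d_0+2j}$ has a stable fixed point $x_*$ at which $\nabla^2F$ has $2j$ negative and $d_0$ positive eigenvalues. In particular, AdamW converges geometrically to this saddle from an open set of initial points.

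Every restart schedule has $d_0=2$. The stable saddle persists under small $C^2$ perturbations of $f$, since nondegeneracy and stability are open conditions.

Only the gradient and Hessian of $f$ at $x_*$ matter. One may therefore make $f$ coercive. One may also make $F$ exactly quadratic on any prescribed compact subcube with $x_*$ in its interior, so that $F$ has no local minimum there.

We assume $p<q$ for the rest of this section.

### 4.1 Friction along flat directions

Consider scalar $T$-periodic sequences. Write $\langle n\rangle$ for the time average of $n$ and $\mathbf 1$ for the constant sequence. Let $\Pi n=n-\langle n\rangle\mathbf 1$ be the projection onto the space $E_0$ of mean-zero sequences. Let $(\mathcal Ln)_t=n_{t-1}$ and $(\Theta n)_t=\theta_tn_t$, and define

$$\mathcal U=\mathcal L^{-1}-p,\qquad \mathcal V=1-q\mathcal L,\qquad \mathcal B=\mathcal U\Theta\mathcal V+p\lambda\mathcal V .$$

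Add a periodic force $b_t$ to the right side of the first line of (4). After eliminating $w=\Theta\mathcal Vn$, its periodic solutions are described by

$$\mathcal Bn+Ay-Mn=b,\qquad (1-\mathcal L)y=\mathcal Vn. \tag{6}$$

We split these equations into their mean and mean-zero parts. On $E_0$, put

$$\mathcal B_0=\Pi\mathcal B,\qquad \mathcal D=(1-\mathcal L)^{-1}\mathcal V,\qquad X_\nu=(\mathcal B_0-\nu)^{-1}.$$

The two parts interact through the sequence $a=\Pi\mathcal B\mathbf 1$ and the functional $\ell(n)=\langle\mathcal Bn\rangle$. Whenever the inverse exists, let

$$\mathcal G(A,M)=(I\otimes\mathcal B_0+A\otimes\mathcal D-M\otimes I)^{-1}. \tag{7}$$

This is a $d\times d$ array of operators $\mathcal G_{ij}$ on $E_0$.

If $(A,M)$ is stable, then $A$ is invertible and $\mathcal G(A,M)$ exists. Indeed, a null vector of $A$ would give a nonzero constant solution of (4). A null vector $n$ of the operator inverted in (7) would give a nonzero periodic solution, with $y=\mathcal Dn-A^{-1}\ell(n)$.

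Now suppose $A=0_k\oplus A_1$. We call the first $k$ coordinates *flat*. Their positions $y_1,\dots,y_k$ do not affect the other variables, and deleting them leaves the *reduced system*.

**Lemma 4.2 (Friction).** Let $A=0_k\oplus A_1$ with $A_1$ invertible or empty, and suppose $\mathcal G(A,M)$ exists. Define the *friction matrix*

$$\Gamma_{ij}=\ell(\mathbf 1)\delta_{ij}-M_{ij}-\ell(\mathcal G_{ij}a),\qquad 1\le i,j\le k. \tag{8}$$

1. The reduced system has the multiplier $1$ if and only if $\det\Gamma=0$.
2. If the reduced system is stable and $\Gamma^{-1}N$ is Hurwitz, then $((-\varepsilon N)\oplus A_1,M)$ is stable for all small $\varepsilon>0$.

For a single flat coordinate with $M=\nu$, the friction is $\gamma(\nu)=\ell(\mathbf 1)-\nu-\ell(X_\nu a)$. It vanishes at a critical value of $\nu$.

**Lemma 4.3 (Critical mismatch).** There is a $\nu_*>0$ such that $X_\nu$ exists for $0<\nu\le\nu_*$ and the following hold for the scalar pair $(0,\nu)$.

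1. If $0<\nu<\nu_*$, the reduced system is stable and $\gamma(\nu)>0$.
2. At $\nu_*$, the reduced system has the simple multiplier $1$, whose derivative in $\nu$ is positive. Its other multiplier lies in the open unit disk. Moreover, $\gamma(\nu_*)=0$ and $\gamma'(\nu_*)<0$.

### 4.2 Irreversible schedules give nonsymmetric friction

We will attach two flat coordinates to coordinates $1$ and $d$ of a stable system. The asymmetry of the resulting friction is governed by

$$\Omega(A,M,\nu)=\ell\big(X_{\nu_*}\mathcal G_{1d}X_\nu a\big)-\ell\big(X_\nu\mathcal G_{d1}X_{\nu_*}a\big). \tag{9}$$

This is a rational function of $\nu$ and of the entries of the symmetric $d\times d$ matrices $A$ and $M$.

**Lemma 4.4.** If the schedule is irreversible and $d\ge d_0$, then $\Omega$ is not identically zero.

### 4.3 Construction of the saddle

*Proof of Theorem 4.1.* By Lemmas 2.3 and 3.2, it suffices to find a stable admissible pair of size $d_0+2j$ in which $A$ has index $2j$. We use induction, starting at $j=0$.

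For the base case, fix $\nu\in(0,\nu_*)$. Lemma 4.3 and Lemma 4.2 with $N=-1$ show that the scalar pair $(\varepsilon,\nu)$ is stable for small $\varepsilon>0$. Take the direct sum of $d_0$ copies.

For the inductive step, let $(A,M)$ be stable and admissible, of size $d\ge d_0$. Small symmetric perturbations preserve both properties. They also preserve the index, because $A$ is invertible. By Lemma 4.4, we may therefore assume $\Omega(A,M,\nu)\ne0$ for some $\nu\in(0,\nu_*)$.

**Attach two flat coordinates.** Let $u_1,u_d$ be the first and last basis vectors of $\mathbb R^d$, and put

$$A'=0_2\oplus A,\qquad M'=\begin{pmatrix}\nu_1&0&\tau u_1^\top\\0&\nu&\tau u_d^\top\\ \tau u_1&\tau u_d&M\end{pmatrix}.$$

At $\tau=0$ the three blocks decouple, and $\Gamma=\operatorname{Diag}(\gamma(\nu_1),\gamma(\nu))$. Lemma 4.3 and continuity give the following on a neighborhood of $(\nu_1,\tau)=(\nu_*,0)$:

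- $M'\succ0$, and $\mathcal G(A',M')$ exists.
- The reduced system has a simple real multiplier $\Lambda$ near $1$, with $\partial_{\nu_1}\Lambda>0$. All its other multipliers lie in the open unit disk.
- $\partial_{\nu_1}\det\Gamma<0$.

By the Neumann series, the two blocks of $\mathcal G(A',M')$ that connect the flat coordinates are $\tau^2X_{\nu_1}\mathcal G_{1d}X_\nu+O(\tau^3)$ and $\tau^2X_\nu\mathcal G_{d1}X_{\nu_1}+O(\tau^3)$. Here $\mathcal G=\mathcal G(A,M)$. Hence

$$\Gamma_{12}-\Gamma_{21}=-\tau^2\Big(\Omega(A,M,\nu)+O(|\nu_1-\nu_*|+|\tau|)\Big).$$

**Move just inside the stability boundary.** The implicit function theorem gives a smooth curve $\nu_1(\tau)$, with $\nu_1(0)=\nu_*$, on which $\Lambda=1$. On this curve $\det\Gamma=0$, by Lemma 4.2. Fix a small $\tau\ne0$, so that $\Gamma_{12}\ne\Gamma_{21}$ at $(\nu_1(\tau),\tau)$. Then decrease $\nu_1$ slightly. The reduced system becomes stable, and

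$$0<\det\Gamma<\tfrac14(\Gamma_{12}-\Gamma_{21})^2 .$$

The symmetric part of $\Gamma$ has determinant $\det\Gamma-\frac14(\Gamma_{12}-\Gamma_{21})^2<0$. So some $\xi$ has $\xi^\top\Gamma\xi<0$, and $b=\Gamma\xi$ satisfies $b^\top\Gamma^{-1}b<0$.

**Add negative curvature.** Let $N=bb^\top+\delta I\succ0$. For small $\delta>0$, the $2\times2$ matrix $\Gamma^{-1}N$ has negative trace and positive determinant, so it is Hurwitz. By Lemma 4.2, the pair $((-\varepsilon N)\oplus A,M')$ is stable for small $\varepsilon>0$. It is admissible, and its size and index have both increased by two. $\square$

## 5 When AdamW Remains Faithful

**Theorem 5.1.** Every stable fixed point has $\nabla^2F(x_*)\succ0$ in each of the following cases.

1. $\beta_1=\beta_2$, or the optimizer is AdamMe.
2. $d=1$ and $\beta_1\le\beta_2$.
3. The learning rate is constant.
4. $\beta_1<\beta_2$, the period $T$ is odd, the schedule is reversible, and
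$$\lambda\max_t\eta_t\le\delta,\qquad \max_t\eta_t\le(1+\delta)\min_t\eta_t, \tag{10}$$
where $\delta>0$ depends only on $\beta_1,\beta_2$ and $T$.

Combining the last case with Theorem 4.1 gives an exact characterization.

**Corollary 5.2.** Let $\beta_1<\beta_2$, let $T$ be odd, and assume (10). Then AdamW is faithful if and only if the schedule is reversible.

For example, suppose AdamW cycles through three small, nearly equal learning rates. It is then faithful exactly when at least two of them coincide.

The restriction to odd periods is needed. Schedules of period two are always reversible, but they can resonate with the sign-alternating mode at the step-flip ceiling of [3].

**Proposition 5.3.** Let $\beta_1<\beta_2$, $T=2$ and $\eta_1\ne\eta_2$. Then some quadratic on $\mathbb R^2$ has a stable fixed point that is a nondegenerate saddle of $F$.

By case 2 of Theorem 5.1, this dimension is the smallest possible.

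## 6 Related Works

**Limits and stability of AdamW.** The closest work is [3], which supplies the objective (1), the Jacobian underlying (3), AdamMe, and the question of faithfulness. Xie and Li [4] treat $e=0$ and $\beta_1\le\beta_2$ with non-increasing, non-summable learning rates. They show that any limit of AdamW is a KKT point over the cube, which is a first-order conclusion. Wang and Ning [5] study an AdamW flow with a general second-moment field, and give both convergence criteria and a nonconvergent strictly convex example. We know of no earlier example in which AdamW with exact gradients makes a saddle of $F$ linearly stable.

**Saddle avoidance.** Gradient descent and many related methods avoid strict saddles from almost every initial point [6]. This has been extended to vanishing and other time-varying step sizes [7, 8]. Ziyin et al. [9] show that SGD and AMSGrad can converge to local maxima because of multiplicative sampling noise. Theorem 4.1 requires neither noise nor large steps.

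**Gyroscopic stabilization.** The intuition behind our construction comes from mechanics. The link between time reversal and symmetric response is due to Onsager [10]. Kirillov [11] studies gyroscopic systems with indefinite damping, and Kirillov and Levi [12] derive an effective Coriolis force from a rotating saddle potential. In our setting the potential is fixed, and only a scalar step size varies.

**Consistency with earlier results.** The faithfulness results proved in [3] concern one dimension and time-independent dynamics, and Theorem 5.1 agrees with them. Theorem 4.1 rules out their extension to the general schedules that AdamW allows.

## 7 Conclusions

AdamW is faithful to its implicit objective in every dimension when the learning rate is constant. When $\beta_1<\beta_2$, every irreversible periodic schedule removes this guarantee. Under warm restarts, a saddle can attract even when all but two directions descend. Equal momentum coefficients or the AdamMe correction restore faithfulness for all periodic schedules.

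**Limitations.** First, the examples are worst-case constructions that depend on the hyperparameters. Their negative curvature is small, and we do not bound it, the contraction rate or the size of the basin from below. We make no claim that such saddles are common in neural networks. Second, we do not classify all reversible schedules, or nonconstant schedules with $\beta_1>\beta_2$. Third, we leave open whether a strict local maximum of $F$ can be stable when $\beta_1<\beta_2$ and $d\ge2$.

## A Deferred Proofs

### A.1 Local convergence (Lemma 2.3)

The corrected first moment satisfies $\hat m_t=p_t\hat m_{t-1}+(1-p_t)g_t$, where $1-p_t=(1-p)/(1-p^t)$. Note that $p_1=0$ and $p_t\to p$. The second moment satisfies the analogous recursion.

In the variables $(x,\hat m,\hat v)$, every step therefore fixes $z_*=(x_*,g_*,g_*^2)$. Near $z_*$, the map over the $k$th period converges in $C^1$ to the uncorrected period map.

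Choose a norm in which the derivative of that limit at $z_*$ is a strict contraction. For all $k\ge k_0$, the period maps contract a fixed ball around $z_*$ by a common factor. The state at time $k_0T$ is continuous in $x_0$ and equals $z_*$ when $x_0=x_*$. It therefore lies in this ball for all nearby $x_0$. $\square$

### A.2 The normal form (Lemma 3.1)

Define

$$n_t=y_t-H^{-1}\kappa_t,\qquad (1-\lambda\eta_t)w_t=-\lambda y_t-(I+P)\mu_t+P\kappa_t .$$

This change of variables is invertible and $T$-periodic, so it preserves multipliers. The third line of (3) gives $y_t-y_{t-1}=\eta_tw_t$. The second then gives $n_t=qn_{t-1}+\eta_tw_t$. Finally,

$$w_{t+1}-pw_t=-\lambda(y_t-py_{t-1})-(1-p)(I+P)Hy_t+P(\kappa_{t+1}-p\kappa_t).$$

The first line of (4) follows on substituting

$$y_t-py_{t-1}=(1-p)y_t+p\eta_tw_t,\qquad \kappa_{t+1}-p\kappa_t=(1-p)Hy_t-(q-p)Hn_t .\qquad\square$$

### A.3 The friction matrix (Lemma 4.2)

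Apply a constant force $b\in\mathbb R^k$ to the flat coordinates. A periodic solution of the reduced system satisfies the first equation of (6) in every coordinate, and the second in the non-flat coordinates. In those coordinates the second equation says that $\langle n_i\rangle=0$ and $\Pi y_i=\mathcal Dn_i$.

Write $\langle n\rangle=(\xi,0)$ with $\xi\in\mathbb R^k$. The first equation then has three parts.

- Its mean-zero part gives $\Pi n=-\mathcal G\big((\xi,0)\otimes a\big)$.
- The mean of its non-flat rows determines the non-flat part of $\langle y\rangle$, since $A_1$ is invertible.
- The mean of its flat rows reads $\Gamma\xi=b$.

Thus periodic solutions correspond bijectively to solutions of $\Gamma\xi=b$. Taking $b=0$ proves part 1. Along such a solution, the flat positions advance by $\sum_{t=1}^T(n_t-qn_{t-1})=T(1-q)\xi$ per period.

For part 2 we use the following result [13, Chapter II, Theorem 5.4]. Suppose the matrix $\Phi(\varepsilon)$ is differentiable at $0$, and $1$ is a semisimple eigenvalue of $\Phi(0)$ with spectral projection $E$. Then the eigenvalues near $1$ are $1+\varepsilon s_i+o(\varepsilon)$, where the $s_i$ are the eigenvalues of $E\Phi'(0)$ on the range of $E$.

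Let $\Phi(\varepsilon)$ be the period map of $((-\varepsilon N)\oplus A_1,M)$. List the flat positions first and the reduced state second. Then

$$\Phi(0)=\begin{pmatrix}I&Q\\0&R\end{pmatrix},\qquad E=\begin{pmatrix}I&Q(I-R)^{-1}\\0&0\end{pmatrix},$$

where $R$ has spectral radius below $1$. The vector $(r_1,r_2)=\Phi'(0)(y,0)$ is the state reached in one period from zero under the constant force $b=Ny$.

The periodic reduced solution for this force starts at $(I-R)^{-1}r_2$. Its displacement per period is therefore $r_1+Q(I-R)^{-1}r_2$, which is the first component of $E\Phi'(0)(y,0)$. We showed above that this displacement equals $T(1-q)\Gamma^{-1}Ny$.

So the multipliers near $1$ are $1+\varepsilon T(1-q)s_i+o(\varepsilon)$, where the $s_i$ are the eigenvalues of $\Gamma^{-1}N$. They lie in the open unit disk for small $\varepsilon>0$. The others remain there by continuity. $\square$

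### A.4 The critical mismatch (Lemma 4.3)

The reduced system acts on $(w,n)$ by the matrices

$$\begin{pmatrix}c_t&\nu\\ \eta_{t+1}c_t&q+\eta_{t+1}\nu\end{pmatrix},$$

whose entries are positive for $\nu>0$. By Perron's theorem, the period map has a simple dominant eigenvalue $\Lambda(\nu)$ with positive left and right eigenvectors. The derivative of the period map in $\nu$ is nonnegative and nonzero, so $\Lambda'>0$. Also $\Lambda(0^+)=q^T<1$, and $\Lambda(\nu)\to\infty$ as $\nu\to\infty$. Define $\nu_*$ by $\Lambda(\nu_*)=1$. The claims about multipliers follow.

Positivity gives two further facts.

- **(a)** For $\nu<\nu_*$, the operator $\mathcal B-\nu$ is invertible on periodic sequences, and $(\mathcal B-\nu)^{-1}\mathbf 1$ is positive. Indeed, the periodic state is a convergent sum of positive contributions from past forces.
- **(b)** The kernel of $\mathcal B-\nu_*$ is spanned by a positive sequence, and its range contains no positive sequence. Indeed, a positive force strictly increases the pairing of the state with the left Perron vector over one period.

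For $0<\nu\le\nu_*$, these facts show that no nonzero $n\in E_0$ makes $(\mathcal B-\nu)n$ constant. Hence $X_\nu$ exists.

The sequence $n_\nu=\mathbf 1-X_\nu a$ has mean one and satisfies $(\mathcal B-\nu)n_\nu=\gamma(\nu)\mathbf 1$. By (a), $\gamma(\nu)>0$ for $\nu<\nu_*$. By (b), $\gamma(\nu_*)=0$ and $n_{\nu_*}$ is positive. Differentiating at $\nu_*$ gives

$$(\mathcal B-\nu_*)\,\partial_\nu n_\nu=n_{\nu_*}+\gamma'(\nu_*)\mathbf 1 .$$

By (b) the right side is not a positive sequence, so $\gamma'(\nu_*)<0$. $\square$

### A.5 Asymmetry of the friction (Lemma 4.4)

Suppose $\Omega\equiv0$ in some size $d\ge2$. We show that $\sigma=0$, and that the schedule is reversible if $d\ge2T-2$. All operators and functionals are extended complex-linearly.

**Step 1: a reversal identity.** Take $A=\operatorname{Diag}(\alpha_i)$, and let $M$ be tridiagonal with diagonal entries $s_i$ and off-diagonal entries $\tau$. Put $\mathcal R_i=(\mathcal B_0+\alpha_i\mathcal D-s_i)^{-1}$, for any parameters where these inverses exist. The coefficient of $\tau^{d-1}$ in (9) gives

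$$\ell(X_{\nu_*}\mathcal R_1\cdots\mathcal R_dX_\nu a)=\ell(X_\nu\mathcal R_d\cdots\mathcal R_1X_{\nu_*}a).$$

By multilinearity, each $\mathcal R_i$ may be replaced by any element of the span $\mathcal S$ of all such inverses. The resolvents of a matrix span the polynomials in that matrix, as one sees by expanding at infinity. So $X_\nu$ may be replaced by any polynomial in $\mathcal B_0$. Taking $\alpha=0$ shows that $\mathcal S$ contains these polynomials too.

The space $\mathcal S$ is finite-dimensional, hence closed, and $\alpha(\mathcal B_0+\alpha\mathcal D-\alpha s)^{-1}\to(\mathcal D-s)^{-1}$ as $\alpha\to\infty$. So $\mathcal S$ also contains every polynomial in $\mathcal D$.

Let $\omega=\exp(2\pi\mathrm i/T)$ and $\chi_j(t)=\omega^{jt}$. The eigenvalues of $\mathcal D$ on $\chi_1,\dots,\chi_{T-1}$ are $(1-q\omega^{-j})/(1-\omega^{-j})$, which are distinct. Hence $\mathcal S$ contains every operator that is diagonal in this Fourier basis.

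Replace $\mathcal R_1$ by $X_{\nu_*}^{-1}$. We obtain

$$\ell(W_1\cdots W_da)=\ell(W_d\cdots W_1a) \tag{11}$$

whenever each of $W_1,\dots,W_{d-1}$ is $\mathcal B_0$ or Fourier-diagonal, and $W_d\in\{I,\mathcal B_0\}$.

To evaluate (11), put $\tilde\theta=\Pi\theta$. The definition of $\mathcal B$ gives

$$a=(1-q)\,\mathcal U\tilde\theta,\qquad \ell(n)=(1-p)\langle\tilde\theta\cdot\mathcal Vn\rangle\quad\text{for }n\in E_0. \tag{12}$$

**Step 2: the skewness vanishes.** Take $W_1=\mathcal V^{-1}$, $W_d=\mathcal B_0$, and all other factors equal to $I$. We have

$$\mathcal V(\mathcal V^{-1}\mathcal B-\mathcal B\mathcal V^{-1})=q\,\mathcal U(\mathcal L\Theta-\Theta\mathcal L).$$

The transpose of $\mathcal U$ is $\mathcal L-p$, so (11) and (12) give

$$\sum_{t=1}^T(\tilde\theta_{t-1}-p\tilde\theta_t)(\tilde\theta_{t-1}-\tilde\theta_t)(\tilde\theta_t-p\tilde\theta_{t-1})=0 .$$

Apply the identity

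$$3(x-py)(x-y)(y-px)=(1-p)^2(x^3-y^3)+(1+p+p^2)(y-x)^3$$

with $x=\tilde\theta_{t-1}$ and $y=\tilde\theta_t$. The first term on the right telescopes, leaving $(1+p+p^2)\sigma=0$.

**Step 3: products of Fourier coefficients are real.** Now let $d\ge2T-2$, and write $\theta=\sum_j\hat\theta_j\chi_j$. Let $j_1,\dots,j_r$ be nonzero residues modulo $T$ with sum zero, such that no nonempty proper subfamily has sum zero. Their partial sums $i_1,\dots,i_{r-1}$ are distinct and nonzero, so $r\le T$.

Let $\Pi_i$ be the Fourier projection onto $\chi_i$, and let $U_i,V_i\ne0$ be the eigenvalues of $\mathcal U,\mathcal V$ on $\chi_i$. For distinct nonzero $i,i'$,

$$\Pi_{i'}\mathcal B_0\chi_i=U_{i'}\hat\theta_{i'-i}V_i\,\chi_{i'} .$$

The word $\Pi_{i_{r-1}}\mathcal B_0\cdots\mathcal B_0\Pi_{i_1}$ has length $2r-3\le d-1$. After padding it with identities, (11) and (12) give

$$C\,\hat\theta_{j_1}\cdots\hat\theta_{j_r}=C\,\hat\theta_{-j_1}\cdots\hat\theta_{-j_r},\qquad C=(1-p)(1-q)\prod_{k<r}U_{i_k}V_{i_k}\ne0 .$$

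Every zero-sum family of nonzero residues splits into minimal ones. So the two Fourier products agree for all such families.

**Step 4: the schedule is reversible.** Let $\mathcal J=\{j\ne0:\hat\theta_j\ne0\}$, which is closed under negation. On $\mathcal J$ put $\psi(j)=\hat\theta_{-j}/\hat\theta_j$. By Step 3, the product of $\psi$ over every zero-sum family in $\mathcal J$ is $1$. So $\psi$ extends to a character of the subgroup generated by $\mathcal J$, and then to a character of $\mathbb Z/T\mathbb Z$.

Hence there is a $t_0$ with $\hat\theta_{-j}=\omega^{jt_0}\hat\theta_j$ for all $j$. This says that $\theta_{t_0-t}=\theta_t$ for all $t$. $\square$

### A.6 Faithfulness (Theorem 5.1)

We first linearize AdamMe. The numerator $m+\lambda(|m|+e)x$ of its update vanishes at the fixed point, so $\delta v$ drops out. The result is (3) with $P$ replaced by $0$ and the same $H$.

Suppose that (3) is stable but $H+\lambda I$ is not positive definite. A null vector $\xi$ of this matrix would give the constant solution $(y,\mu,\kappa)=(\xi,H\xi,H\xi)$. So $H$ has an eigenvalue below $-\lambda$. After a small symmetric perturbation, we may also assume that $H$ is invertible.

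**Cases 1 and 2.** In case 1 we have $M=0$, and we restrict (4) to an eigenvector of $A$ with negative eigenvalue. In case 2 we have scalars $A<0$ and $M\ge0$. Either way, we obtain a scalar system with nonnegative coefficients. Its solution from $(w,y,n)=(0,1,0)$ has $y_t\ge1$ for all $t\ge0$, contradicting stability.

**Cases 3 and 4.** We find a real multiplier $z^T>1$. Case 3 has $T=1$, so $T$ is odd in both cases. Shift time so that $\theta_{-t}=\theta_t$. Then $\hat\theta_j=\hat\theta_{-j}$ is real.

For $z>1$, put $\zeta_j=z\omega^j$ and look for a solution of (3) with $y_t-y_{t-1}=\sum_j\zeta_j^ts_j$. Define the diagonal matrix

$$G(\zeta)=(I+P)\frac{(1-p)\zeta}{\zeta-p}-P\,\frac{(1-q)\zeta}{\zeta-q}.$$

Substituting into (3) and multiplying by $H$ gives $\sum_kZ_{jk}s_k=0$, where

$$Z_{jk}(z)=\hat\theta_{j-k}H+\delta_{jk}\frac{\lambda H+HG(\zeta_j)H}{\zeta_j-1}.$$

We show below that the principal block with $j,k\ne0$ is invertible for all $z\in[1,\infty]$. For $T=1$ this block is empty.

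Let $Y(z)$ be the Schur complement onto $j=0$. Since $Z^\top=Z$ and $\overline{Z_{jk}}=Z_{-j,-k}$, the matrix $Y(z)$ is real and symmetric. Because $G(1)=I$,

$$(z-1)Y(z)\to H(H+\lambda I)\qquad\text{as }z\downarrow1 .$$

As $z\to\infty$, $Y(z)$ tends to a positive multiple of $H$, since the matrix $(\hat\theta_{j-k})$ is positive definite. The two limits are invertible. Their indices differ, because $H$ has an eigenvalue below $-\lambda$. So $Y(z)$ is singular for some $z>1$, which gives the required multiplier.

It remains to prove invertibility in case 4. Put $r_i=P_{ii}/(1+P_{ii})\in[0,1]$, and let $C_j$ be the diagonal matrix with entries $h_j(z,r_i)$, where

$$h_j(z,r)=\frac z{\zeta_j-1}\left(\frac{(1-p)\zeta_j}{\zeta_j-p}-r\,\frac{(1-q)\zeta_j}{\zeta_j-q}\right).$$

Multiply each block on the left by $(\hat\theta_0H)^{-1}$ and conjugate by $(I+P)^{-1/2}$. The principal block becomes

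$$\bigoplus_{j\ne0}\big(I+C_jK/z\big)+\mathcal E,\qquad K=\hat\theta_0^{-1}(I+P)^{1/2}H(I+P)^{1/2}.$$

The blocks of $\mathcal E$ are the scalars $\hat\theta_{j-k}/\hat\theta_0$ for $j\ne k$, and $\lambda/(\hat\theta_0(\zeta_j-1))$ for $j=k$. By (10), $\|\mathcal E\|$ is at most $\delta$ times a constant depending only on $T$.

Since $T$ is odd, $\operatorname{Im}\omega^j\ne0$ for $j\ne0$. By conjugation it suffices to treat $\operatorname{Im}\omega^j>0$. Direct calculation gives

$$\frac1{h_j(z,0)}=\frac{\zeta_j-(1+p)+p/\zeta_j}{(1-p)z},\qquad \frac1{h_j(z,1)}=\frac{\zeta_j-(p+q)+pq/\zeta_j}{(q-p)z}.$$

Both have positive imaginary part for all $z\in[1,\infty]$. Since $h_j$ is affine in $r$, it maps $[1,\infty]\times[0,1]$ into a compact subset of the open lower half-plane.

Consequently $\|C_j^{-1}\|\le1/c$ and $\operatorname{Im}C_j^{-1}\succeq cI$ for some $c=c(p,q,T)>0$. As $K$ is real and symmetric,

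$$\|(I+C_jK/z)^{-1}\|=\|(C_j^{-1}+K/z)^{-1}C_j^{-1}\|\le c^{-2}.$$

This bound does not depend on $d$, $H$ or $P$. For small $\delta$, the Neumann series proves invertibility. $\square$

### A.7 Two alternating rates (Proposition 5.3)

For $T=2$, the space $E_0$ is one-dimensional and $\mathcal L=-1$ on it. Thus $\mathcal D=(1+q)/2$ and $\mathcal B_0=-\alpha_0\mathcal D$, where

$$\alpha_0=(1+p)(\theta_1+\theta_2)-2p\lambda>2\lambda .$$

By (12), $\ell(a)=-c$ with $c=(1-p^2)(1-q^2)\langle\tilde\theta^2\rangle>0$. Fix $\nu\in(0,\nu_*)$ and take

$$A=\operatorname{Diag}(0,\alpha),\qquad M=\begin{pmatrix}\nu&-\tau\\ \tau&-\nu'\end{pmatrix}.$$

Put $h=\nu-\mathcal B_0>0$, and use $s=(\alpha-\alpha_0)\mathcal D+\nu'$ as a parameter in place of $\alpha$. Then $\mathcal G_{11}=s/(\tau^2-hs)$, and (8) gives

$$\Gamma=\gamma(\nu)-\frac{c\,\tau^2}{h(hs-\tau^2)}.$$

For $\tau\ne0$, this vanishes at $s_1=\tau^2/h+c\tau^2/(h^2\gamma(\nu))$ and is negative for $\tau^2/h<s<s_1$.

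At $\tau=\nu'=0$ the two coordinates decouple, and the first has a stable reduced system. In the second, $n$ contributes the multiplier $q^2$. Multiplying the two step matrices on $(w,y)$ gives a period map $\Phi$ with

$$\det\Phi=c_1c_2\in(0,1),\qquad \det(I-\Phi)=\eta_1\eta_2\,\alpha(\alpha_0-\alpha).$$

So near $(s,\tau,\nu')=0$, the reduced system has one simple multiplier near $1$, which increases strictly with $s$. All its other multipliers lie in the open unit disk.

Fix small $\nu'>0$ and $\tau$ with $0<\tau^2<\nu\nu'$. By Lemma 4.2, that multiplier equals $1$ at $s_1$. For $s$ slightly below $s_1$, the reduced system is therefore stable and $\Gamma<0$. Lemma 4.2 with $N=1$ shows that $(\operatorname{Diag}(-\varepsilon,\alpha),M)$ is stable for small $\varepsilon>0$.

Finally, $\alpha>(1-p)\lambda$, so $J=\operatorname{Diag}(1,-1)$ in Lemma 3.2, and

$$MJ=\begin{pmatrix}\nu&\tau\\ \tau&\nu'\end{pmatrix}\succ0 .$$

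That lemma realizes the pair by a quadratic for which $\nabla^2F(x_*)$ has one negative and one positive eigenvalue. $\square$
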